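\documentclass[3p]{elsarticle}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}

\declaretheorem[name=Theorem]{theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\LZtrip}{LZ\textsubscript{3}}
\newcommand{\hz}{\hat{z}}

\begin{document}

\begin{frontmatter}
\title{The Cost of Forbidding Overlaps in LZ77 Parsings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $z$ and $\hz$ be the numbers of phrases in the LZ77 parsings of a string with and without overlaps. Let $z_3$ and $\hz_3$ be the corresponding numbers when each phrase ends with an explicit letter. Kosolobov and Shur bounded $\hz/z$ and $\hz_3/z_3$ tightly, up to a constant factor, in the worst case. We determine $\hz$ and $\hz_3$ for \emph{every} string up to an additive term $O(z)$. Put $\log^+x=\max\{0,\log_2 x\}$. Let $\Phi$ be the sum of $\log^+(e_u/8)$ over all Lyndon words $u$, where $e_u$ is the largest exponent of a repetition with root $u$ in the string. For strings of length $n$ over an alphabet of size $\sigma\in[2..n]$ we prove the following:\\
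\indent $\bullet$ $\max\{z,\Phi\}\le\hz\le\Phi+4z$ and $|\hz_3-\Phi|\le 4z_3$;\\
\indent $\bullet$ if all letters occur, then $\Phi\le t\log^+\frac{n}{t\log_\sigma t}+7t$ for $t=\min\{z_3,\delta+1\}$, where $\delta$ is the substring complexity;\\
\indent $\bullet$ if $\max\{\sigma,\log n\log\log n\}\le k\le n/\log_\sigma n$, then the maximum of $\hz_3$ subject to $z_3\le k$ is $k\log\frac{n}{k\log_\sigma k}\pm O(k)$, and the maximum of $\hz$ subject to $z\le k$ is $k\log\frac{n}{k(\log_\sigma k+h)}\pm O(k)$, where $h$ grows as $\log\log\frac nk/\log\log\log\frac nk$.
\end{abstract}
\begin{keyword}
LZ77 \sep non-overlapping phrases \sep repetitions \sep Lyndon words \sep substring complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

The Lempel--Ziv parsing~\cite{LZ76,LZ77} (LZ77) cuts a string into phrases copied from earlier positions. Its size is a standard measure of the compressibility of repetitive data, and its worst-case relations to many other measures are now known (see~\cite{KNP} and the recent papers~\cite{BilleEtAl,ShibataFujie}). This size, however, depends on two conventions. The source of a phrase may or may not be allowed to overlap the phrase. Also, a phrase is either a pure copy, encoded by a pair, or a copy followed by a letter, encoded by a triple.

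Following Kosolobov and Shur~\cite{KS}, we denote the four resulting greedy parsings and their sizes as follows:
\begin{enumerate}
\item the \emph{LZ parsing} (pairs, overlaps allowed) has size $z$;
\item the \emph{novLZ parsing} (pairs, no overlaps) has size $\hz$;
\item the \emph{\LZtrip\ parsing} (triples, overlaps allowed) has size $z_3$;
\item the \emph{nov\LZtrip\ parsing} (triples, no overlaps) has size $\hz_3$.
\end{enumerate}
The main theorem of~\cite{KS}, which refines a bound implied by~\cite{Gawrychowski}, says that a string of length $n$ over an alphabet of size $\sigma$ satisfies\footnote{Logarithms with no base are binary, and $\log^+x=\max\{0,\log x\}$, with $\log^+0=0$. All constants hidden in the $O$-notation are absolute.}
\begin{equation}\label{eqKS}
z\le\hz\le z\cdot O\Big(\log\frac{n}{z\log_\sigma z}\Big),
\end{equation}
and similarly for triples. The same paper gives examples attaining this bound up to a constant factor.

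Later work brought in the \emph{substring complexity} $\delta=\max_\ell d_\ell/\ell$, where $d_\ell$ is the number of distinct substrings of length $\ell$~\cite{KNP,RRRS}; one has $\delta\le z_3\le z$. Kociumaka, Navarro, and Prezza~\cite{KNP} constructed block trees of size $O(\delta\log\frac n\delta)$. The leaves of a block tree form a non-overlapping parsing, so the bound $\hz=O(\delta\log\frac n\delta)$ can be read off their result.

All these bounds describe the worst case, and on a particular string they may be off by a logarithmic factor. To our knowledge, no characterization of the gap between $z$ and $\hz$ on individual strings was known. We give one in terms of repetitions. Let $\rho_u(s)$ be the length of a longest common substring of $s$ and $u^\infty=uuu\cdots$, and put
$$
\Phi=\Phi(s)=\sum_u\log^+\frac{\rho_u(s)}{8|u|},
$$
where $u$ ranges over all Lyndon words. Thus, only repetitions of exponent greater than $8$ contribute, and all repetitions with the same root contribute a single term.

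\begin{restatable}{theorem}{thmmain}\label{ThMain}
Every string satisfies
$$
\max\{z,\Phi\}\le\hz\le\Phi+4z
\qquad\text{and}\qquad
\max\{z_3,\Phi-4z_3\}\le\hz_3\le\Phi+4z_3 .
$$
In particular, $\hz=\Theta(z+\Phi)$ and $\hz_3=\Theta(z_3+\Phi)$. Moreover, $\hz\le\hz_3+4z_3$.
\end{restatable}

For example, let $k\ge8$ and consider the strings $a^kb_1a^kb_2\cdots a^kb_k$ and $b_1^kb_2^k\cdots b_k^k$. Each has length $\Theta(k^2)$, has $\sigma,\delta,z=\Theta(k)$, and contains $k$ maximal repetitions of exponent $k$. The earlier bounds give $\hz=O(k\log k)$ for both. The values of $\Phi$ are $\log\frac k8$ and $k\log\frac k8$, so Theorem~\ref{ThMain} gives $\hz=\Theta(k)$ and $\hz=\Theta(k\log k)$, respectively. The last inequality of the theorem improves the bound $\hz<2\hz_3$ of~\cite{KS} whenever $\hz_3$ is much larger than $z_3$.

The next theorem shows that Theorem~\ref{ThMain} implies~\eqref{eqKS}.

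\begin{restatable}{theorem}{thmdelta}\label{ThDelta}
Consider a string of length $n$ over an alphabet of size $\sigma\ge2$. For any real $t$ such that $t\ge\sigma$ and $t\ge\min\{z_3,\delta+1\}$, one has $\Phi\le t\log^+\frac{n}{t\log_\sigma t}+7t$.
\end{restatable}

If all $\sigma$ letters occur, we can take $t=z$ and get $\hz\le z\log^+\frac{n}{z\log_\sigma z}+11z$, and similarly for triples. (A bound of this shape can also be obtained by tracking the constants in~\cite{KS}.) The choice $t=\delta+1$ gives more:
$$
\hz\le(\delta+1)\log^+\frac{n}{\delta\log_\sigma\delta}+O(z).
$$

Finally, the lower bounds in Theorem~\ref{ThMain} let us sharpen the worst-case examples. Consider the strings of length $n$ over an alphabet of size $\sigma$, not necessarily using all letters. Let $W(n,k,\sigma)$ be the maximum of $\hz$ over such strings with $z\le k$, and let $W_3(n,k,\sigma)$ be the maximum of $\hz_3$ over such strings with $z_3\le k$. The results of~\cite{KS} determine these functions up to a constant factor.

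\begin{restatable}{theorem}{thmworst}\label{ThWorst}
Let $\sigma\in[2..n]$ and $k\in[\sigma..\frac{n}{\log_\sigma n}]$. Let $h$ be the least positive integer such that $(h+1)^{2(h+1)}>\log\frac nk$. Then
\begin{align*}
-O(k+\log n)&\le W_3(n,k,\sigma)-k\log\frac{n}{k\log_\sigma k}\le O(k),\\
-O(k+\min\{\sigma,h\}\log n)&\le W(n,k,\sigma)-k\log\frac{n}{k(\log_\sigma k+h)}\le O(k).
\end{align*}
\end{restatable}

We have $h=\Theta(\log\log\frac nk/\log\log\log\frac nk)$ as $\frac nk\to\infty$, so all error terms are $O(k)$ for $k\ge\log n\log\log n$. At this precision pairs and triples behave differently: for $\sigma=k=\lfloor\sqrt n\rfloor$ we get $W_3-W=\Theta(k\log\log\log n)$.

Two of our tools come from~\cite{KS}: cutting a self-overlapping phrase into pieces of doubling lengths, and building examples from Gray codes. Theorem~\ref{ThDelta} rests on a lemma of Brlek and Li~\cite{BrlekLi} from their work on distinct squares. The main new ingredient is Lemma~\ref{LemConcat}: appending a copy of a substring increases $\Phi$ by at most $1$, although it may lengthen repetitions with many different roots at once.

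Section~\ref{SectPrelim} contains definitions and standard facts. Theorems~\ref{ThMain}, \ref{ThDelta}, and~\ref{ThWorst} are proved in Sections~\ref{SectMain}, \ref{SectDelta}, and~\ref{SectWorst}, respectively. Section~\ref{SectConcl} discusses what remains open.

\section{Preliminaries}\label{SectPrelim}

We write $|s|$ for the length of a string $s$, $s[i..j]$ for its substring from position $i$ to position $j$, and $[i..j]$ for the set of integers between $i$ and $j$ inclusive. Strings $xy$ and $yx$ are \emph{conjugate}. A nonempty string is \emph{primitive} if it is not a power of a shorter string. A \emph{Lyndon word} is a primitive string that is lexicographically least among its conjugates. Each primitive string has exactly one Lyndon conjugate, and a Lyndon word has no period smaller than its length~\cite{Lothaire}.

A string is \emph{$u$-periodic} if it is a substring of $u^\infty$. Replacing $u$ by a conjugate does not change this notion. Part~(a) of the next lemma is immediate, and part~(b) is a standard consequence of the Fine--Wilf theorem~\cite{FineWilf}.

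\begin{lemma}\label{LemPer}
(a) A $u$-periodic string of length at least $\ell+|u|-1$ contains all $u$-periodic strings of length~$\ell$.\\
(b) If $u$ and $v$ are distinct Lyndon words, then any string that is both $u$-periodic and $v$-periodic is shorter than $|u|+|v|$.
\end{lemma}

A \emph{parsing} of $s$ is a decomposition of $s$ into nonempty \emph{phrases}, and its \emph{size} is the number of phrases. A parsing is \emph{LZ-type} if each phrase is a letter or has an occurrence starting at an earlier position. It is \emph{novLZ-type} if each phrase is a letter or occurs in the prefix of $s$ preceding the phrase. In \emph{\LZtrip-type} and \emph{nov\LZtrip-type} parsings, such occurrences are required only for the phrases with their last letters removed.

The LZ, novLZ, \LZtrip, and nov\LZtrip\ parsings are built from left to right by always taking the longest phrase permitted by the type. Their optimality is well known (see~\cite[Th.~1]{LZ76} and~\cite[Lem.~2]{KS}).

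\begin{lemma}\label{LemOpt}
Each of the four greedy parsings has the minimum size among the parsings of its type.
\end{lemma}

In particular, $z_3\le z\le\hz$ and $z_3\le\hz_3\le\hz$.

\section{Relations Between Parsings and Repetitions}\label{SectMain}

The lower bounds in Theorem~\ref{ThMain} come from the following lemma.

\begin{lemma}\label{LemConcat}
If $y$ is a substring of $x$, then $\Phi(xy)\le\Phi(x)+1$. If $y$ is a letter not occurring in $x$, then $\Phi(xy)=\Phi(x)$.
\end{lemma}
\begin{proof}
In a $u$-periodic string longer than $8|u|$ every letter occurs at least twice. This proves the second claim.

Let $y$ be a substring of $x$. Let $u_1,\ldots,u_r$ be the Lyndon words whose terms in $\Phi(xy)$ are larger than in $\Phi(x)$; we may assume $r\ge1$. Put $n_i=\rho_{u_i}(xy)$ and $m_i=\max\{\rho_{u_i}(x),8|u_i|\}$, so that $n_i>m_i$. We have to prove that $Q=\prod_{i=1}^r n_i/m_i$ is at most $2$.

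Fix an occurrence $R_i$ in $xy$ of a $u_i$-periodic string of length $n_i$. This string does not occur in $x$, and hence not in $y$. So $R_i$ consists of the last $a_i\ge1$ letters of $x$ and the first $b_i\ge1$ letters of $y$, where $a_i+b_i=n_i$.

We claim that for $i\ne j$ the common part of $R_i$ and $R_j$ occurs in $x$. Let $|u_i|\ge|u_j|$. By Lemma~\ref{LemPer}(b), the common part is shorter than $2|u_i|$. Since $\max\{a_i,b_i\}>4|u_i|$ and $y$ occurs in $x$, the string $x$ has a $u_i$-periodic substring longer than $4|u_i|$. The claim follows from Lemma~\ref{LemPer}(a).

Consequently, no $R_i$ lies inside another $R_j$, and we can renumber so that $a_1>\cdots>a_r$ and $b_1<\cdots<b_r$. Put $b_0=a_{r+1}=0$. Then
\begin{equation}\label{eqM}
m_i\ge a_i+b_{i-1}\qquad\text{and}\qquad m_i\ge a_{i+1}+b_i\qquad\text{for all } i\in[1..r].
\end{equation}
Indeed, the right-hand sides are the lengths of the common parts of $R_i$ with $R_{i-1}$ and with $R_{i+1}$. In the two boundary cases they are the lengths of the part of $R_1$ in $x$ and the part of $R_r$ in $y$.

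The fraction $\frac{a+b_i}{a+b_{i-1}}$ decreases as $a>0$ grows. Hence, for any $k\in[1..r]$,
\begin{equation}\label{eqTel}
\prod_{i=1}^k\frac{n_i}{m_i}\le\prod_{i=1}^k\frac{a_k+b_i}{a_k+b_{i-1}}=\frac{n_k}{a_k}
\qquad\text{and, symmetrically,}\qquad
\prod_{i=k}^r\frac{n_i}{m_i}\le\frac{n_k}{b_k}.
\end{equation}
Now choose $k$ with the smallest $n_k$. Call the elements of $\{k-1,k+1\}\cap[1..r]$ the neighbors of $k$.

Suppose first that $n_j\le3n_k$ for some neighbor $j$, and write $\{j,k\}=\{i,i+1\}$. By Lemma~\ref{LemPer}(b),
$$
b_i+a_{i+1}<|u_i|+|u_{i+1}|<\frac{n_i+n_{i+1}}8\le\frac{n_k}2 .
$$
Splitting the product $Q$ between $i$ and $i+1$ and applying~\eqref{eqTel}, we obtain
$$
\frac1Q\ge\Big(1-\frac{b_i}{n_i}\Big)\Big(1-\frac{a_{i+1}}{n_{i+1}}\Big)\ge1-\frac{b_i+a_{i+1}}{n_k}\ge\frac12 .
$$

Suppose now that $n_j>3n_k$ for all neighbors $j$. Put $\alpha=a_{k+1}/n_k$ and $\beta=b_{k-1}/n_k$; both numbers lie in $[0,1)$. If $k>1$, then $a_{k-1}=n_{k-1}-b_{k-1}>2n_k$, and~\eqref{eqTel} gives $\prod_{i<k}n_i/m_i\le1+\beta/2$. For $k=1$ this inequality is trivial. Symmetrically, $\prod_{i>k}n_i/m_i\le1+\alpha/2$. Averaging the two inequalities~\eqref{eqM} gives $m_k\ge n_k(1+\alpha+\beta)/2$. Therefore,
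\[
Q\le\frac{2(1+\alpha/2)(1+\beta/2)}{1+\alpha+\beta}\le2.\qedhere
\]
\end{proof}

For the upper bounds we need some terminology. Consider a phrase of the LZ or \LZtrip\ parsing of $s$, and let $x$ be the prefix of $s$ preceding it. In the \LZtrip\ parsing, the \emph{copied part} $f$ of the phrase is the phrase without its last letter. In the LZ parsing, $f$ is the whole phrase, except that $f$ is empty if the phrase is a new letter.

We call the phrase \emph{periodic} if $f$ does not occur in $x$. In this case the leftmost occurrence of $f$ starts $p'$ positions before the phrase, where $0<p'<|f|$. Write the suffix of $x$ of length $p'$ as a power of a primitive string $w$. Then \emph{$w$ is a suffix of $x$, $f$ is a prefix of $w^\infty$, and $|w|<|f|$}. The Lyndon conjugate of $w$ is the \emph{root} of the phrase. A periodic phrase is \emph{principal} if no later periodic phrase has the same root.

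\begin{lemma}\label{LemSplit}
Let a periodic phrase have copied part $f$, root $u$, and preceding prefix $x$. Put $p=|u|$ and $q=\max\{2,\lfloor\rho_u(x)/p\rfloor\}$. Then $p\le\rho_u(x)<2qp$, and $f$ can be cut into $1+\lceil\log\frac{|f|+p}{qp}\rceil$ pieces, each of which occurs in the prefix of $s$ preceding that piece.
\end{lemma}
\begin{proof}
Let $w$ be as above. Since $x$ ends with $w$, we have $p\le\rho_u(x)<(q+1)p\le2qp$. The string $w^{q-1}$ occurs in $x$: for $q=2$ it is a suffix, and for $q>2$ we apply Lemma~\ref{LemPer}(a). As $f$ does not occur in $x$, it follows that $|f|>(q-1)p$.

Take $w^{q-1}$ as the first piece. The text up to the end of this piece has the suffix $w^q$. So we can continue with the pieces $w^q,w^{2q},w^{4q},\ldots$, truncating the last one. The first $j$ untruncated pieces have total length $(2^{j-1}q-1)p$, which gives the stated count.
\end{proof}

The first piece in Lemma~\ref{LemSplit} reuses the longest earlier repetition with the same root. This makes the costs of all phrases with that root telescope.

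\begin{lemma}\label{LemPrincipal}
One has $\hz\le4z+\sum\log^+\frac{|f|+|u|}{8|u|}$, where the sum is over the principal phrases of the LZ parsing, with copied parts $f$ and roots $u$. The same holds for $\hz_3$, $z_3$, and the \LZtrip\ parsing.
\end{lemma}
\begin{proof}
Cut all periodic phrases as in Lemma~\ref{LemSplit} and keep the other phrases. In the case of triples, attach the last letter of a periodic phrase to its last piece. The result is a novLZ-type (resp., nov\LZtrip-type) parsing, so by Lemma~\ref{LemOpt} it suffices to count its phrases.

Fix a root $u$ of length $p$. Let $g_1,\ldots,g_t$ be the copied parts of the periodic phrases with root $u$, from left to right. Put $\mu_0=8p$ and $\mu_j=\max\{|g_j|+p,8p\}$. Let $x$ and $q$ correspond to $g_j$ as in Lemma~\ref{LemSplit}. For $j>1$, the string $g_{j-1}$ together with the $p$ letters before it is a $u$-periodic substring of $x$. So for every $j$ we have $\mu_{j-1}\le\max\{\rho_u(x),8p\}\le4qp$, and the number of pieces of $g_j$ is at most
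$$
2+\log\frac{\mu_j}{qp}\le4+\log\frac{\mu_j}{\mu_{j-1}} .
$$
Summing over $j$, we get at most $4t+\log\frac{\mu_t}{\mu_0}=4t+\log^+\frac{|g_t|+p}{8p}$ pieces. It remains to sum over all roots and add one for each non-periodic phrase.
\end{proof}

\thmmain*

\begin{proof}
Each phrase of the novLZ parsing is a new letter or a substring of the preceding prefix. Hence $\Phi\le\hz$ by Lemma~\ref{LemConcat}.

Principal phrases have distinct roots, and $|f|+|u|\le\rho_u(s)$ for each of them. So the sums in Lemma~\ref{LemPrincipal} are at most $\Phi$, which gives $\hz\le\Phi+4z$ and $\hz_3\le\Phi+4z_3$.

It remains to prove $\hz\le\hz_3+4z_3$, since this also yields $\hz_3\ge\Phi-4z_3$. Consider a periodic phrase of the \LZtrip\ parsing, in the notation of Lemma~\ref{LemSplit}, and put $M=\rho_u(x)$. Suppose that $f$ intersects exactly $j$ phrases of the nov\LZtrip\ parsing. Let $t_i$ be the number of letters of $f$ covered by the first $i$ of them, so that $t_0=0$ and $t_j=|f|$.

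The $u$-periodic string $f[t_{i-1}{+}1..t_i{-}1]$ occurs in $xf[1..t_{i-1}]$, where every $u$-periodic substring has length at most $M+t_{i-1}$. Thus $t_i\le2t_{i-1}+M+1$, whence $|f|\le(2^j-1)(M+1)$. Since $p\le M<2qp$, we get
$$
|f|+p\le2^j(M+1)\le2^{j+1}qp .
$$
So Lemma~\ref{LemSplit} cuts $f$ into at most $j+2$ pieces. The copied part of a non-periodic phrase needs at most one piece, so the same estimate holds for it.

The sum of the numbers $j$ over all phrases of the \LZtrip\ parsing is at most the size of the common refinement of the two parsings, which is at most $\hz_3+z_3$. All pieces, together with the $z_3$ last letters taken as separate phrases, form a novLZ-type parsing. Its size is at most $(\hz_3+z_3)+2z_3+z_3$, and Lemma~\ref{LemOpt} completes the proof.
\end{proof}

\section{Relations Between Repetitions and Substring Complexity}\label{SectDelta}

The next lemma is the bound of Brlek and Li on small circuits in Rauzy graphs~\cite[Lem.~8 and~10]{BrlekLi}, stated in our notation. We recall their argument for completeness.

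\begin{lemma}[\cite{BrlekLi}]\label{LemBL}
Let $|s|=n$ and $\ell\in[1..n{-}1]$. At most $d_{\ell+1}-d_\ell+1$ Lyndon words $u$ satisfy $|u|\le\ell\le\rho_u(s)-|u|$.
\end{lemma}
\begin{proof}
Consider the graph whose vertices are the substrings of $s$ of length $\ell$ and whose edges are the substrings of length $\ell+1$, each leading from its prefix to its suffix. The graph is weakly connected, so its cycle space has dimension $d_{\ell+1}-d_\ell+1$.

Let $u$ be as in the statement. By Lemma~\ref{LemPer}(a), all $u$-periodic strings of length $\ell+1$ are edges. They form a cycle, and its lexicographically least edge is a prefix of $u^\infty$. Suppose that distinct words $u$ and $v$ with $|u|\le|v|$ give the same least edge. Then $v$ is a prefix of $u^\infty$ longer than $u$, so $v$ has the period $|u|<|v|$, which is impossible for a Lyndon word. Cycles with pairwise distinct least edges are linearly independent, and the bound follows.
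\end{proof}

\thmdelta*

\begin{proof}
For $\ell\in[1..n]$, put $D_\ell=d_\ell+\ell-1$. Clearly, $D_\ell\le n$, $D_\ell\le2\sigma^\ell$, and $D_\ell\le(\delta+1)\ell$. The leftmost occurrence of a substring cannot lie inside a copied part, so it contains the last letter of some phrase of the \LZtrip\ parsing (cf.~\cite{KempaPrezza,RRRS}). The last letter of $s$ belongs to only one occurrence of length $\ell$. Hence $d_\ell\le(z_3-1)\ell+1$, that is, $D_\ell\le z_3\ell$. Altogether,
$$
D_\ell\le\min\{2\sigma^\ell,\ t\ell,\ n\}.
$$

Let $u$ be a Lyndon word of length $p$ with $\rho=\rho_u(s)>8p$. Then
$$
\sum_{\ell=p}^{\rho-p}\frac1{\ell+1}\ge\ln\frac{\rho-p+2}{p+1}\ge\ln\frac{\rho}{8p}.
$$
We add these inequalities over all such $u$, apply Lemma~\ref{LemBL}, and sum by parts using $D_n=n$:
$$
\Phi\ln2\le\sum_{\ell=1}^{n-1}\frac{D_{\ell+1}-D_\ell}{\ell+1}\le1+\sum_{\ell=1}^{n-1}\frac{D_\ell}{\ell(\ell+1)} .
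$$

Put $\lambda=\log_\sigma t\ge1$. The terms of the last sum with $\ell\le\lambda$ add up to at most $\sum_{\ell\le\lambda}\sigma^\ell\le2t$. The terms with $\ell>n/t$ add up to at most $n\sum_{\ell>n/t}\frac1{\ell(\ell+1)}\le t$. The remaining terms, if there are any, add up to at most
$$
t\sum_{\lambda<\ell\le n/t}\frac1{\ell+1}\le t\ln\frac{2n}{t\lambda}.
$$
Therefore, $\Phi\le t\log^+\frac n{t\lambda}+t+\frac{3t+1}{\ln2}\le t\log^+\frac n{t\lambda}+7t$.
\end{proof}

\section{Worst Cases for Parsings with Pairs and Triples}\label{SectWorst}

To match the leading coefficient $1$ in the upper bounds, almost every phrase has to create a long repetition with a new root. We describe suitable sequences of roots first.

A \emph{chain} is a sequence $w_1,\ldots,w_r$ of pairwise non-conjugate primitive strings in which each step from $w_i$ to $w_{i+1}$ is of one of two kinds. In a \emph{free step}, some conjugate of $w_{i+1}$ is $w_i$-periodic. In a \emph{substitution}, $w_{i+1}$ is obtained from $w_i$ by replacing one letter.

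\begin{lemma}\label{LemChain}
Let $w_1,\ldots,w_r$ be a chain with $t$ substitutions in which all strings have length at most $P$, and let $w_1$ have an LZ-type parsing of size $c$. If $r\le k$ and $n\ge4kP$, then there is a string of length $n$ over the letters of the chain with
$$
z\le c+r+t,\qquad z_3\le c+r,\qquad \Phi\ge r\log\frac n{kP}-5r .
$$
\end{lemma}
\begin{proof}
Put $N=\lfloor\frac n{2k}\rfloor\ge2P$ and $\tilde w_1=w_1$. For $i<r$, choose a conjugate $\tilde w_{i+1}=y_ie_i$ of $w_{i+1}$ such that $y_i$ is $w_i$-periodic, and $e_i$ is empty for a free step and is the new letter for a substitution.

The prefixes of $\tilde w_i^\infty$ with lengths in $[N..N{+}P{-}1]$ end in all possible phases of the period, and they are longer than $y_i$. So one of them, say $g_i$, ends with $y_i$. Let
$$
s=w_1\,g_1e_1\,g_2e_2\cdots g_{r-1}e_{r-1}\,g_r,
$$
where $g_r$ is the prefix of $\tilde w_r^\infty$ that makes $|s|=n$. Since $P+r(N+P)\le k(N+2P)\le n$, we have $|g_r|\ge N$.

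Each $g_i$ is preceded by $\tilde w_i$, so it also occurs $|w_i|$ positions earlier. Parse $w_1$ into $c$ phrases. Taking all $g_i$ and all nonempty $e_i$ as further phrases gives $z\le c+r+t$. Taking the strings $g_ie_i$ and $g_r$ instead gives $z_3\le c+r$. Finally, the strings $w_i$ have distinct Lyndon conjugates, and each of them contributes at least $\log\frac N{8P}\ge\log\frac n{kP}-5$ to $\Phi$.
\end{proof}

\thmworst*

\begin{proof}
Put $L=\log\frac nk\ge0$ and $d=\lceil\log_\sigma k\rceil$.

\emph{Upper bounds.} We have $k\log_\sigma k\le n$. So Theorems~\ref{ThMain} and~\ref{ThDelta} with $t=k$ show that both $W$ and $W_3$ are at most $k\log\frac n{k\log_\sigma k}+11k$. Since $\log_\sigma k\ge1$ and $\log_\sigma k+h\le2\max\{\log_\sigma k,h\}$, it remains to prove that $W\le k(L-\log h)+5k$ when $h\ge2$. In this case $h^{2h}\le L$ by the choice of $h$.

Let $f_1\cdots f_z$, where $z\le k$, be the LZ parsing of a string of length $n$. Put $\omega_i=\log(|f_i|/|u_i|)$ if $f_i$ is principal with root $u_i$, and $\omega_i=0$ otherwise. As $|u_i|<|f_i|$, Lemma~\ref{LemPrincipal} gives $\hz\le4k+\sum_i\omega_i$. Put $\tau_i=|f_i|k/n$. Then $\sum_i\tau_i=k$ and $\log|f_i|\le L+\tau_i$.

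Call $f_i$ \emph{good} if it is principal and $|u_i|\le2^{L/2}\le|f_i|$, and \emph{bad} otherwise. Call a good phrase \emph{special} if $|u_i|<h$. Then
$$
\omega_i-\tau_i\le
\begin{cases}
L/2&\text{if $f_i$ is bad,}\\
L&\text{if $f_i$ is special,}\\
L-\log h&\text{if $f_i$ is good but not special.}
\end{cases}
$$

Suppose that $f_i$ and $f_{i+1}$ are both good. A conjugate of $u_{i+1}$ is a suffix of $f_1\cdots f_i$. Since $|u_{i+1}|\le|f_i|$, it is a suffix of the $u_i$-periodic string $f_i$. Hence every letter of $u_{i+1}$ occurs in $u_i$.

Now take a maximal block of consecutive good phrases. Starting from its first special phrase, if there is one, all roots are written in one set of at most $h-1$ letters. These roots are distinct, so the block contains at most $\sum_{j=1}^{h-1}(h-1)^j\le h^h-1$ special phrases. Since $f_1$ is bad, each block is immediately preceded by a bad phrase. Thus, if there are $B$ bad phrases, there are at most $B(h^h-1)$ special ones, and
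$$
\sum_i\omega_i\le k+z(L-\log h)+B\Big(h^h\log h-\frac L2\Big)\le k+k(L-\log h).
$$
Here we used $h^h\log h\le h^{2h}/2\le L/2$. This proves the upper bounds.

\emph{Lower bounds.} Fix distinct letters $a$ and $b$. A string $ab^mav$ with $|v|<m$, read cyclically, contains exactly one occurrence of $b^m$. So, for a fixed $m$, distinct strings of this form are primitive and pairwise non-conjugate.

Let $D=\log_\sigma k$ for triples and $D=\log_\sigma k+h$ for pairs. In each case we construct a chain of at least $k$ strings of length at most $P=O(D)$. We also choose an integer $E\ge0$ such that Lemma~\ref{LemChain}, applied to the first $r=k-E$ strings, gives $z_3\le k$ (resp., $z\le k$). Theorem~\ref{ThMain} then shows that $W_3$ (resp., $W$) is at least
\begin{equation}\label{eqLow}
k\log\frac n{kD}-EL-O(k).
\end{equation}
If $r\le0$ or $n<4kP$, the lemma does not apply. But then~\eqref{eqLow} is non-positive for a suitable constant in $O(k)$, so it is still a lower bound.

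For triples, as in~\cite{KS}, take a Gray code: a list $v_1=b^d,v_2,\ldots$ of all $\sigma^d\ge k$ strings of length $d$ in which consecutive strings differ in one position. The strings $ab^{d+1}av_j$ form a chain with $P=2d+3$. The first of them has an LZ-type parsing with the five phrases $a$, $b$, $b^d$, $a$, $b^d$. So we can take $E=5$, and~\eqref{eqLow} is the required bound.

For pairs, each substitution costs an extra phrase, so we replace almost all substitutions by free steps. Put $\kappa=\min\{\sigma,h+1\}$, and let $A$ be a string of $\kappa$ distinct letters, one of which is $b$. Consider the strings of length $d+2\kappa$ whose first $d$ letters are arbitrary and whose last $2\kappa$ letters occur in $A$. There are at least $k$ of them. List them as $v_1=b^{d+2\kappa},v_2,\ldots$ by the reflected mixed-radix Gray code~\cite[Sect.~7.2.1.1]{Knuth}. In this list $v_j$ and $v_{j+1}$ differ in exactly one position, and this position is among the first $d$ only when $j$ is a multiple of $\kappa^{2\kappa}$.

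Put $m=2d+6\kappa$ and $X=ab^ma$, and start with the chain $XAv_1,XAv_2,\ldots$. Let $v_j=v'cv''$ and $v_{j+1}=v'c'v''$, where $c$ and $c'$ are distinct letters. If $c'$ occurs in $A$, write $A=A'c'A''$ and put $y=c'A''v'$. We replace this substitution by two steps:
$$
XAv_j=XA'\,y\,cv''\quad\longrightarrow\quad Y_j=XA'\,yy\,cv''\quad\longrightarrow\quad XA'\,y\,c'v''=XAv_{j+1}.
$$
The first step is free, because the conjugate $ycv''XA'y$ of $Y_j$ is a prefix of $(ycv''XA')^2$. The second step is free, because $y$ starts with $c'$, and so the conjugate $v''XA'yc'$ of $XAv_{j+1}$ is a prefix of the conjugate $v''XA'yyc$ of $Y_j$.

The string $Y_j$ is longer than all strings $XAv_i$ and ends with $v_j$. So all strings in the new sequence are distinct. In each of them $X$ is followed by fewer than $m$ letters. Hence the sequence is a chain with $P=2m+1=O(D)$. Its first string has an LZ-type parsing of size $\kappa+5$: four phrases for $X$, one for each letter of $A$, and one for $v_1$.

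If $\kappa=\sigma$, no substitutions remain, and we take $E=\kappa+5$. Otherwise $\kappa=h+1$, so $\kappa^{2\kappa}>L$. The first $k$ steps of the chain then include at most $\lfloor k/\kappa^{2\kappa}\rfloor$ substitutions, and we take $E=\kappa+5+\lfloor k/\kappa^{2\kappa}\rfloor$. In both cases $EL\le(\kappa+5)\log n+k$, and~\eqref{eqLow} is the required bound.
\end{proof}

\section{Concluding Remarks}\label{SectConcl}

Up to an additive term $O(z)$, the cost of forbidding overlaps is $\Phi$, a quantity defined by the set of substrings with no reference to the direction of parsing. It is unchanged by reversal and cannot grow when we pass to a substring. In contrast, reversal and deletion of a prefix can each increase $z$ by a factor $\Theta(\log n)$~\cite{ShibataFujie}. By Theorem~\ref{ThMain}, if $s'$ is a substring of $s$ or of its reversal, then $\hz(s')\le\hz(s)+4z(s')$.

Some questions remain. We did not optimize the constants $8$ and $4$, and we do not know the least constant in the definition of $\Phi$ for which $\Phi\le\hz$ always holds. For $k=o(\log n\log\log n)$, the error terms in the lower bounds of Theorem~\ref{ThWorst} can exceed $O(k)$, so $W$ and $W_3$ are determined less precisely in that range. Finally, our bound with leading term $(\delta+1)\log^+\frac n{\delta\log_\sigma\delta}$ keeps an additive $O(z)$, and $z$ itself can be of order $\delta\log\frac n\delta$~\cite{KNP}. It would be interesting to find the best leading coefficient in a bound on $\hz$ in terms of $n$ and $\delta$ alone.

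\end{document}
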